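# Hardness of Near-Optimal Oracle Publishing on a Base Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer 2 system pays $\alpha|N|+\beta$ gas to publish a non-empty set $N$ of transactions, and it pays a delay cost for those it holds back. Bar-On and Mansour gave simple strategies for $\alpha=0$ and for $\beta=0$, and asked about general costs. We study their model of oracles, where each delay cost grows exponentially at its own rate. The gas price is an explicitly given finite Markov chain, and the discount factor is part of the input. Their decomposition into single transactions gives a $(1+\beta/\alpha)$-approximation. We show that for all fixed $\alpha,\beta>0$, it is PSPACE-hard to approximate the optimal cost within $1+c\min\{1,\beta/\alpha\}$, where $c>0$ is an absolute constant. Thus, for $\beta\le\alpha$, the excess $\beta/\alpha$ is optimal up to a constant factor unless P = PSPACE. Moreover, unless PSPACE = MA, some instances have no polynomial-size policy that is this close to optimal. The hard instances respect the EIP-1559 limit on price changes but use exponentially large prices. For polynomially bounded prices we give a quasi-polynomial approximation scheme. For general delay costs, we show that computing the exact optimum is PSPACE-hard even with independent two-valued prices.

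## 1 Introduction

Rollups and oracles do most of their work off-chain, but their output becomes final only when it is written to a base layer such as Ethereum. The price of writing changes from block to block. An operator can save by waiting for a cheap block or by collecting a larger batch, and in both cases its users bear the delay.

Bar-On and Mansour [1] model this as a Markov decision process in which a publication uses $\alpha$ gas per transaction and a fixed overhead of $\beta$ gas. The state includes the set of unpublished transactions, so there are exponentially many states. They identify three cases in which the problem simplifies. If $\alpha=0$, it is optimal to publish everything or nothing. If $\beta=0$, each transaction can be handled separately. If all transactions share one increasing delay cost, they should be published in order of arrival.

Oracles, one of the motivating examples in [1], need not fall in any of these cases. Their delay costs are exponential, different updates have different rates, and both $\alpha$ and $\beta$ may be positive. Optimal policies for non-homogeneous publishing costs are left open in [1]. We ask how far its results can be extended in this direction.

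### 1.1 Our Contributions

We consider oracle instances whose price process is a finite Markov chain. The chain, the rates and the discount factor form the input.

The decomposition of [1] suggests a simple policy: treat every transaction as if it alone paid the overhead. This policy is efficiently computable and is within a factor $1+\beta/\alpha$ of optimal (Theorem 1).

Our main result is that a factor $1+c\min\{1,\beta/\alpha\}$ is *PSPACE-hard* to achieve, for an absolute constant $c>0$ and all fixed $\alpha,\beta>0$ (Theorem 2). Under standard complexity assumptions, this has three consequences.

- For $\beta\le\alpha$, the best efficiently achievable factor is $1+\Theta(\beta/\alpha)$.
- The case $\alpha=0$ is unstable. It can be solved exactly, yet every $0<\alpha\le\beta$ gives hardness within the same factor $1+c$.
- Near-optimal policies have no simple form in general. Even with unlimited time to design a policy, it cannot always be written as a polynomial-size circuit.

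The proof shows that exponential delay costs can emulate arbitrary delay costs that depend on a random environment. It uses rare periods of congestion, whose length determines which single transaction is harmed.

In the hard instances, the price changes by a factor in $[7/8,9/8]$ per step, as under EIP-1559 [3]. However, it reaches exponentially large values. Some such growth appears necessary, since polynomially bounded prices admit a quasi-polynomial approximation scheme (Theorem 1). The constant $c$ is small, and we do not optimize it.

Finally, for *general delay costs*, we show that computing the exact optimum is PSPACE-hard even if each price is an independent coin flip between $1$ and $9/8$ (Theorem 3).

### 1.2 Related Works

Mamageishvili and Felten [7] studied the publishing problem for rollups, using Q-learning. Our model, and the structural lemmas behind our upper bounds, come from [1]. Crapis, Felten and Mamageishvili [5] analyze posting strategies at a constant gas price. Wang, Crapis and Moallemi [12] allow both $\alpha$ and $\beta$ to be positive. They prove that an all-or-nothing threshold policy is optimal under autoregressive prices when all transactions pay the same constant delay cost. We know of no earlier computational lower bound for the publishing problem.

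Among related inventory problems, single-item stochastic inventory control is #P-hard but has a fully polynomial approximation scheme [6]. Joint replenishment with deadlines is APX-hard [2], but it has a second level of shared fixed costs, which our problem lacks. Naor and Tsachor [8] study its online version with time-varying opening costs.

Our reductions start from Papadimitriou's games against nature [9] and their inapproximability, proved by Condon, Feigenbaum, Lund and Shor [4]. The closest work in technique is that of Papadimitriou, Pollner, Saberi and Wajc [10], who use [4] to show that the optimal online policy for stochastic matching is PSPACE-hard to approximate. We borrow their plan of assignment rounds followed by a test, and their use of rare events with large stakes. In matching, the input graph can connect a test directly to its variables. Here the only random quantity is one price shared by all transactions, and we have to construct that connection.

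### 1.3 Outline

Section 2 defines the model, and Section 3 gives the upper bounds. Section 4 proves hardness for an auxiliary problem with state-dependent delay costs, and Section 5 transfers it to oracles. Section 6 treats independent prices, and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Time runs in steps $t=0,1,\dots$, starting with an empty queue $Q_0$. At step $t$ the agent sees the gas price $P_t$, publishes a set $N_t\subseteq Q_t$, and pays

$$P_t\,C^{(\mathrm p)}(N_t)+\sum_{H_\tau\in Q_t\setminus N_t}C^{(\mathrm d)}_{H_\tau}(t-\tau),\qquad C^{(\mathrm p)}(N)\triangleq\alpha|N|+\beta\,\mathbb 1[N\ne\emptyset].$$

A new transaction $H_t$ then arrives, so that $Q_{t+1}=(Q_t\setminus N_t)\cup\{H_t\}$. The parameters $\alpha,\beta\ge0$ are fixed rationals. The agent knows all delay costs and the law of the prices.

A policy $\pi$ may be randomized and may use the whole history. Its cost $C(\pi)$ is the expected sum of its payments, with step $t$ discounted by $\gamma^t$. We write $\mathrm{OPT}\triangleq\inf_\pi C(\pi)$, and call $\pi$ *$\sigma$-optimal* if $C(\pi)\le\sigma\,\mathrm{OPT}$.

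**Definition 1.** An *oracle instance* consists of the following rational data:

- a discount factor $0<\gamma<1$;
- a finite set of positive prices, an initial price, and a transition matrix on the prices;
- a list $\rho_0,\dots,\rho_{T-1}\ge1$.

The delay costs are $C^{(\mathrm d)}_{H_\tau}(i)=\rho_\tau^{\,i}$, where $\rho_\tau=1$ for $\tau\ge T$. We call $\ln\rho_\tau$ the *rate* of $H_\tau$. We require that $(\alpha+\beta)P_t\le1$ almost surely for all $t\ge T$. The instance has *bounded moves* if $P_{t+1}/P_t\in[7/8,9/8]$ always holds.

From step $T$ on, publishing a transaction costs no more than holding it for one step. Hence only the first $T$ decisions are non-trivial.

## 3 Efficient Policies

We first record what the structural results of [1] give when combined with dynamic programming and rounding.

**Theorem 1.** *The following hold for oracle instances, where running times omit a polynomial in the input size.*

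1. *An optimal policy can be computed in polynomial time if $\alpha=0$ or $\beta=0$. It can be computed in time $(T+1)^{O(K)}$ if there are $K$ distinct rates.*
2. *If $\alpha>0$, a $(1+\beta/\alpha)$-optimal policy can be computed in polynomial time.*
3. *Let $\Gamma=\max\{3,(\alpha+\beta)P_{\max}\}$, where $P_{\max}$ is the largest price. For $0<\eta<1$, an $e^\eta$-optimal policy can be computed in time $(T+1)^{O(K)}$ with $K=\eta^{-1}\ln\Gamma\cdot\ln(2T\eta^{-1}\ln\Gamma)$.*

The policy in the second part makes no attempt to coordinate transactions into batches. Nevertheless, for $\beta\le\alpha$ we will see that its guarantee has the best possible order.

## 4 State-Dependent Delay Cost

We begin with a problem in which the environment sets the delay costs as well as the price.

**Definition 2.** A *modulated instance* $I$ has $n\ge1$ items, $L$ rounds, and an explicitly given Markov chain $v_1,\dots,v_L$, with a separate finite state set for each round. Item $j$ is available from round $\ell_j$. In round $\ell$ the agent sees $v_\ell$ and publishes a set $N$ of available items at cost $p(v_\ell)C^{(\mathrm p)}(N)$, where $p(v_\ell)>0$. It then pays $h_j(v_\ell)\ge0$ for each available item $j$ that is still unpublished. There is no discount, and nothing is paid after round $L$. We write $C_I(\pi)$ for the expected cost of a policy and $\mathrm{OPT}_I$ for the optimum.

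### 4.1 Games Against Nature

In a game against nature, Boolean variables $x_1,\dots,x_s$ are set in order. Each is set either by a fair coin or by a player who sees the earlier values. The *score* is the fraction of a given list of predicates that the final assignment satisfies. The *value*, denoted $\mathrm{val}$, is the largest expected score of any strategy.

We use the theorem $\mathrm{PSPACE}=\mathrm{RPCD}(\log n,1)$ of [4]. Taking one predicate for each random string of the verifier gives the following form.

**Fact 1 ([4]).** *There are constants $r\ge2$ and $0<\varepsilon_0<1$ such that, for games whose predicates each depend on at most $r$ variables, it is PSPACE-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le1-\varepsilon_0$.*

Pad each predicate to exactly $r$ variables, and replace it by one conjunction for each of its satisfying assignments. This preserves the number of satisfied predicates and lengthens the list by a factor of at most $2^r$. Then delete unused variables, which does not change the value. We call the result a *term game*, and its conjunctions *terms*.

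Let $\varepsilon\triangleq2^{-r}\varepsilon_0$. Given a term game and a number $\theta$, it is therefore PSPACE-hard to distinguish

$$\mathrm{val}\ge\theta\qquad\text{from}\qquad\mathrm{val}\le\theta-\varepsilon.\tag{1}$$

### 4.2 Encoding a Term

We represent $x_i=1$ by leaving the items of $x_i$ in the queue. To test a term, we offer two opportunities to publish, the second slightly cheaper than the first. The overhead makes it wasteful to use both.

The items of a positive literal pay a delay cost between the two opportunities, so they prefer the first. The items of a negative literal pay none, so they prefer the second. We balance the costs so that the first opportunity is strictly better exactly when the term is satisfied.

**Lemma 1.** *Fix $\alpha,\beta>0$, and let $g=\lceil\beta/\alpha\rceil$, $\kappa=\beta/(\alpha g)$ and $\delta=\kappa/(2r)$. From a term game one can compute, in polynomial time, a number $A$ and a modulated instance $I$ such that:*

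1. *All of $p(v)$, $1/p(v)$ and $h_j(v)$ are polynomially bounded, and $1\le\mathrm{OPT}_I\le8r$.*
2. *$\mathrm{OPT}_I\le A-\delta\,\mathrm{val}+\delta\varepsilon/8$.*
3. *Every policy $\pi$ for $I$ yields a strategy whose expected score $w$ satisfies $C_I(\pi)\ge A-\delta w$. The strategy runs in polynomial time given access to $\pi$.*

## 5 Oracle Cost Function

The delay costs of an oracle are deterministic and smooth, so they look much weaker than those of Definition 2. We now show that they are just as expressive.

### 5.1 Price Dynamics

Suppose, in suitable units, that the transaction created at time $a$ has rate $U+a$. At time $U+2b$, the logarithm of its delay cost is

$$(U+a)(U+2b-a)=(U+b)^2-(a-b)^2.\tag{2}$$

At that time, the transaction created at $b$ is therefore the most expensive to hold. Scaling the rates makes its lead as large as we like.

Now suppose that the price stays prohibitively high until time $U+2b$ and then collapses. The resulting cost depends almost entirely on whether transaction $b$ is still in the queue. By giving this event a suitable tiny probability, we can charge $b$ any expected delay cost, and charge the other transactions almost nothing.

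**Lemma 2.** *Fix $\alpha,\beta>0$. There is a constant $B_0$ with the following property. Let $I$ be a modulated instance, and let $B\ge B_0$ be an integer that is at least $(L+1)(n+1)$ and at least every $p(v)$, $1/p(v)$ and $h_j(v)$. In time polynomial in $B$ and the size of $I$, one can compute a number $\Lambda>0$ and an oracle instance with bounded moves such that:*

1. *$\mathrm{OPT}\le\Lambda\big((1+1/B)\,\mathrm{OPT}_I+1/B\big)$.*
2. *Every policy $\pi$ for the oracle instance yields a policy $\pi'$ for $I$ with $\Lambda(1-1/B)^2\,C_I(\pi')\le C(\pi)$. The policy $\pi'$ runs in polynomial time given access to the first $T$ decisions of $\pi$.*

### 5.2 Lower Bound

Combining the two lemmas gives our main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all fixed rational $\alpha,\beta>0$, with $\xi=c\min\{1,\beta/\alpha\}$, even for oracle instances with bounded moves.*

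1. *It is PSPACE-hard to compute a number $Y$ with $\mathrm{OPT}\le Y\le(1+\xi)\mathrm{OPT}$.*
2. *If a randomized polynomial-time algorithm, given the instance and the history, implements a $(1+\xi)$-optimal policy, then $\mathrm{PSPACE}=\mathrm{BPP}$.*
3. *If every instance has a $(1+\xi)$-optimal policy whose first $T$ decisions are computed by a randomized Boolean circuit of size polynomial in the instance, then $\mathrm{PSPACE}=\mathrm{MA}$.*

Here MA is the class of languages with polynomial-length proofs that can be checked in randomized polynomial time. The third part puts no limit on the effort spent finding the circuit. It covers tables of price thresholds, greedy rules, and any other policy that has a short description and can be evaluated efficiently.

## 6 Independent Gas Prices

The threshold policies in [1] concern *monotonically non-expansive* prices, for which the expected next price is a non-decreasing, 1-Lipschitz function of the current price. The chain in Lemma 2 does not have this property. Independent, identically distributed prices do, so one might hope that they make the problem easy. For exact optimization with general delay costs, they do not.

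**Theorem 3.** *Fix rational $\alpha,\beta>0$ and $0<\eta<1$, and let the prices be independent and uniform on $\{1,9/8\}$. The input consists of $\gamma$ and a finite table of delay costs $C^{(\mathrm d)}_{H_\tau}(i)$, with all unlisted values equal to $h=(1-\gamma)\alpha$. Computing $\mathrm{OPT}$ exactly is PSPACE-hard, even if all delay costs lie in $[(1-\eta)h,(1+\eta)h]$.*

A delay cost of $h$ exactly offsets the benefit of discounting, so a transaction is indifferent among all steps with price $1$. Small perturbations then give it arbitrary preferences among these steps. This lets us combine the standard encoding of set cover as facility location with random availability, in the manner of [9].

## 7 Conclusion

For oracles with finite-state Markov prices, the simple structure of the cases $\alpha=0$ and $\beta=0$ is lost once both parameters are positive. When $\beta\le\alpha$, handling each transaction separately already gives the best possible order of approximation, unless P = PSPACE.

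Two questions remain open. For $\beta\gg\alpha$, we do not know where the best factor lies between $1+c$ and $1+\beta/\alpha$. We also do not know whether approximation stays hard for martingale or independent prices, since Theorem 3 concerns only the exact optimum.

## A Proofs

### A.1 Theorem 1

*Proof.* Suppose a policy holds a transaction at a step $t$ where its delay cost is at least $(\alpha+\beta)P_t$. Publishing it at the first such step, and otherwise acting as before, does not increase the cost. We may therefore restrict attention to policies that never hold such a transaction. These publish everything from step $T$ on, and their cost from that step is found by solving a linear system. The earlier steps are solved by backward induction, so it suffices to bound the number of states and actions.

*Part 1.* If $\alpha=0$, an optimal policy publishes everything or nothing [1, Lemma 1]. The queue is then determined by the time of the last publication. If $\beta=0$, the cost is a sum over transactions [1, Lemma 2], and each transaction solves a stopping problem on the pairs $(t,P_t)$.

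Now suppose there are $K$ rates. Modify a policy so that at each step it publishes the same number of transactions of each rate, but always the oldest ones. The publishing cost is unchanged. The held transactions of each rate are now the youngest possible, so neither their total nor their largest delay cost increases. Queues and actions are thus described by $K$ integers in $\{0,\dots,T\}$.

*Part 2.* For every $N$ we have

$$C^{(\mathrm p)}(N)\le(\alpha+\beta)|N|\le(1+\beta/\alpha)\,C^{(\mathrm p)}(N).$$

Hence the optimal policy for the parameters $(\alpha+\beta,0)$, given by Part 1, is $(1+\beta/\alpha)$-optimal.

*Part 3.* Choose rationals $1=\sigma_0<\sigma_1<\dots<\sigma_{K'}$, with $K'=O(K)$, such that

$$\ln\sigma_1\le\eta/T,\qquad \ln\sigma_{k+1}\le(1+\eta/\ln\Gamma)\ln\sigma_k\ \ (k\ge1),\qquad\sigma_{K'}\ge\Gamma.$$

Round each $\rho_\tau$ down to this grid, which does not increase the optimum. Solve the rounded instance by Part 1.

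The resulting policy holds a transaction of age $i$ and rounded base $\sigma_k$ only if $i<T$ and $\sigma_k^i<\Gamma$. In particular $k<K'$, so the true delay cost is at most $\sigma_{k+1}^i\le e^\eta\sigma_k^i$. The policy is therefore $e^\eta$-optimal. ∎

### A.2 Lemma 1

*Proof.* A *group* is a set of $g$ items. A round has *unit price* $p$ if its price is $p/(\alpha g)$. Publishing a fraction $z$ of a group in such a round costs $pz$, and the overhead costs $\kappa p$. Note that $\kappa\le1$. A delay cost stated for a group is split evenly among its items, and unspecified delay costs are zero.

Let the game have $m$ terms, and set $J=\lceil64r^2/\varepsilon\rceil$ and $\mu=1/(mJ)$. A variable $x_i$ with $k_i\ge1$ occurrences gets $Jk_i$ groups, so the variables have $r/\mu$ groups in total. Let

$$b_i=1+2\delta\cdot(\text{fraction of the occurrences of }x_i\text{ that are positive})\in[1,2].$$

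*Assignment rounds.* In round $i\le s$, the groups of $x_i$ become available and the unit price is $4\mu$. Only these groups have a delay cost in this round.

- If the player owns $x_i$, the delay cost is $(4-b_i)\mu$ per group.
- Otherwise, the state of the round is a fresh fair bit $x_i$. The delay cost is $0$ if $x_i=1$, and $6\mu$ per group if $x_i=0$.

*Test rounds.* In round $s+1$, another $r$ groups, called *anchors*, become available. Independently of the past, the chain picks a uniformly random term. For each literal of the term, it independently picks a uniformly random group of that literal's variable. These $r$ groups are *tested*, and the chain remembers the choice in round $s+2$. Each group of a variable is tested with probability exactly $\mu$. Let $\nu$ be the number of negative literals in the term.

- In round $s+1$ the unit price is $1+\delta$. A group tested for a positive literal has delay cost $2\delta$. Each anchor has delay cost $\delta(\kappa+1+\nu)/r$.
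- In round $s+2$ the unit price is $1$. Every *item* of a tested group or an anchor has delay cost $2$.

A test round has at most $m(Jm)^r$ states. The construction therefore takes polynomial time, and its prices and delay costs obey the bounds in Part 1.

*Cost of a test.* Let $z_a$ be the unpublished fraction of tested group $a$ after round $s$. Let $y_a=z_a$ if its literal is positive, and $y_a=1-z_a$ otherwise.

There is no benefit in publishing an untested item of a variable. We may also assume that all tested and anchor items are published by round $s+2$, since publishing one alone in that round costs $1/g+\kappa\le2$. Publishing them all in the first test round, or all in the second, costs respectively

$$F_1=(1+\delta)\Big(\kappa+r+\sum_a z_a\Big),$$

$$F_2=\kappa+r+\delta(\kappa+1+\nu)+\sum_a z_a+2\delta\sum_{a\text{ positive}}z_a.$$

Using both rounds costs at least $\kappa(2+\delta)+r+\sum_a z_a$. This is at least $F_1$, because $\delta(r+\sum_a z_a)\le2r\delta=\kappa$. Also, $F_2-F_1=\delta(\sum_a y_a-r+1)$. The optimal cost of the test is thus

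$$\min\{F_1,F_2\}=F_2-\delta\max\Big\{0,\sum_a y_a-r+1\Big\}\ge F_2-\delta\prod_a y_a,$$

with equality when all $y_a\in\{0,1\}$.

Let $z=(z_G)$ list the unpublished fractions of all groups of variables. Let $\Phi(z)$ be the average of $\min\{F_1,F_2\}$ over the choice of test, and let $\Psi(z)$ be the average of $\prod_a y_a$. Writing $b_G=b_i$ for a group $G$ of $x_i$, we get

$$\Phi(z)\ge A_0+\mu\sum_G b_Gz_G-\delta\,\Psi(z),\tag{3}$$

with equality on $0/1$ vectors. Here $A_0=\kappa+r+\delta(\kappa+1+\mathbb E\nu)\le r+2$.

The coefficient of each $z_a$ in $F_1$ and in $F_2$ lies in $[1,2]$. Hence

$$|\Phi(z)-\Phi(z')|\le2\mu\sum_G|z_G-z'_G|.\tag{4}$$

*Lower bound.* Fix a policy $\pi$, and let $z$ be the random vector of unpublished fractions after round $s$. For a group $G$ of $x_i$, define $z'_G$ and $c_G$ as follows.

- If the player owns $x_i$, let $z'_G\ge z_G$ be the unpublished fraction after round $i$, and let $c_G=4\mu-\mu b_Gz'_G$.
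- Otherwise, let $z'_G=x_i$ and $c_G=4\mu(1-z'_G)$.

Overheads aside, in the assignment rounds $G$ pays $4\mu(1-z_G)$ plus its delay cost in round $i$. We bound this amount in each case.

- For a player variable, it equals $c_G+4\mu(z'_G-z_G)$.
- For a coin with $x_i=1$, it equals $c_G+4\mu(1-z_G)$.
- For a coin with $x_i=0$, it is at least $4\mu(1-z_G)+6\mu z_G=c_G+2\mu z_G$.

In all cases it is at least $c_G+2\mu|z_G-z'_G|$. By (4) and then (3),

$$C_I(\pi)\ge\mathbb E\Big[\sum_Gc_G+\Phi(z')\Big]\ge A-\delta\,\mathbb E\,\Psi(z'),\tag{5}$$

where $A\triangleq A_0+\sum_G\mathbb E[c_G+\mu b_Gz'_G]$. Each summand equals $4\mu$ for a player variable and $(2+b_G/2)\mu$ for a coin. Thus $A$ does not depend on $\pi$, and $A\le5r+2$.

Consider the strategy that runs $\pi$ on the observed coins. It sets each player variable $x_i$ to $1$ with probability equal to the mean of $z'_G$ over the groups of $x_i$. For this it uses fresh randomness that is not shown to $\pi$. Given $z'$, the variables are independent. Since each term has distinct variables, and their tested groups are chosen independently, the expected score given $z'$ is $\Psi(z')$. Together with (5), this proves Part 3.

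*Upper bound.* Follow an optimal strategy for the game. In round $i$, publish all groups of $x_i$ if $x_i=0$, and publish nothing otherwise. Then act optimally in the test. Now $z=z'$ is a $0/1$ vector, and the cost equals $A-\delta\,\mathrm{val}$ plus the overheads of the assignment rounds. Since $s\le rm$, these overheads are at most

$$4\mu\kappa s\le4r\kappa/J\le\delta\varepsilon/8.$$

This proves Part 2 and gives $\mathrm{OPT}_I\le5r+3\le8r$. Finally, every test costs at least $r$, so $\mathrm{OPT}_I\ge1$. ∎

### A.3 Lemma 2

*Proof.* We take $B_0\ge\max\{1/\alpha,\alpha+\beta\}$ and large enough for the estimates below. We set $h_j(v)=0$ in rounds before $\ell_j$, which does not change $I$. Let

$$U=(L+1)(n+1),\quad D=B^4,\quad W=B^9,\quad\Delta=2B^2W,\quad T=3U\Delta,$$

$$\gamma=1-\frac1{BT},\qquad u=(1+1/\Delta)^\Delta\in[2,e].$$

Then $U\le B$, $T\le6B^{12}$ and $\gamma^T\ge1-1/B$.

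*Transactions.* Round $\ell$ corresponds to step $t_\ell=\ell(n+1)\Delta$. Let $a_j=(\ell_j-1)(n+1)+j$. These are distinct integers in $[1,U-1]$, and

$$t_{\ell_j-1}+\Delta\le a_j\Delta\le t_{\ell_j}-\Delta.$$

Item $j$ is the transaction created at step $a_j\Delta$, and its base is $\rho_{a_j\Delta}=(1+1/\Delta)^{B(U+a_j)}$. All other transactions have base $1$. The delay cost of item $j$ at step $t$ is

$$f_j(t)=u^{B(U+a_j)(t/\Delta-a_j)}.$$

It is increasing, and it grows by a factor of at most $e^{2BU/\Delta}\le e^{1/W}$ per step.

Put $a_0=0$. For $0\le j\le n$, define $d_j=(U+2a_j)\Delta$ and $M_j=u^{B(U+a_j)^2}$. Let $\Lambda=M_0$. Identity (2) gives $f_k(d_j)=M_j\,u^{-B(a_j-a_k)^2}$. Hence $f_j(d_j)=M_j$ for $j\ge1$, and for all $j\ge0$,

$$f_k(t)\le e\,2^{-B}M_j\qquad\text{for every item }k\ne j\text{ and every }t\le d_j+D.\tag{6}$$

For $j\ge1$, define

$$Z_j=\sum_{t=d_0}^{d_j}f_j(t),\qquad q_j(v)=\frac{\Lambda\,h_j(v)}{Z_j}.$$

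The last $W$ terms of the sum are each at least $M_j/e$, so

$$WM_j/e\le Z_j\le TM_j.\tag{7}$$

Since $M_j\ge2^B\Lambda$ and $h_j(v)\le B$, it follows that $q_j(v)\le2^{-B}$.

*Prices.* Let $\overline P=BT\,u^{4BU^2}$ and $\underline P=1/(\alpha+\beta)$. Then $\alpha\overline P\ge Z_j$ for all $j\ge1$, and $\underline P<\Lambda p(v)\le\overline P$ for all $v$. Moreover, $\ln(\overline P/\underline P)\le4B^3+O(\log B)$, so $1.1^D\underline P\ge\overline P$.

The chain keeps the time $t$ and a *label*. The label is initially blank. Later it is either a state of $I$ or an *exit* $j\in\{0,\dots,n\}$.

At step $\Delta$ the label becomes $v_1$, drawn as in $I$. At step $t_\ell+\Delta$, a label $v_\ell$ becomes exit $j\ge1$ with probability $q_j(v_\ell)$. With the remaining probability it becomes $v_{\ell+1}$, drawn as in $I$, or exit $0$ if $\ell=L$. Exits never change. The price is

$$P_t=\begin{cases}\overline P&\text{for the blank label},\\ \min\{\overline P,\ \Lambda p(v_\ell)\,1.1^{|t-t_\ell|}\}&\text{for label }v_\ell,\\ \max\{\underline P,\ \overline P\,1.1^{-\max\{0,t-d_j\}}\}&\text{for exit }j.\end{cases}$$

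We call the steps with label $v_\ell$ and $|t-t_\ell|\le D$ the $\ell$-th *dip*. All label changes occur before $d_0$, and the price is $\overline P$ just before and just after each of them. Consecutive prices therefore differ by a factor of at most $1.1$. Under exit $j$, the price equals $\underline P$ from step $d_j+D<T$ on.

Merge all pairs of time and label whose price is $\underline P$ into one absorbing state. Multiply the prices of the other pairs by rational factors in $[1,1+1/B]$, chosen to make all prices distinct. The price now determines the state, so the prices form a Markov chain as in Definition 1. The moves are bounded because $1.1(1+1/B)\le9/8$. All numbers in the instance are rationals of polynomial length, as all exponents are polynomially bounded integers.

*Part 1.* Consider the following policy. As long as no exit has occurred, it publishes at step $t_\ell$ the items that an optimal policy for $I$ publishes in round $\ell$. Whenever the price is $\underline P$, it publishes the whole queue. Otherwise it waits.

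Its expected publishing cost at the steps $t_\ell$ is at most $(1+1/B)\Lambda$ times the expected publishing cost in $I$. Publishing at price $\underline P$ costs at most $1$ per transaction, which totals at most $1/(1-\gamma)=BT$ after discounting. The transactions with base $1$ have total delay cost at most $T^2$.

It remains to bound the delay cost of the items. Under exit $0$, it is at most $enT2^{-B}\Lambda$ by (6).

Now consider exit $j\ge1$. By (6), the other items, together with item $j$ before step $d_0$, cost at most $enT2^{-B}M_j$. If item $j$ is unpublished at the exit, it also costs $Z_j$ during $[d_0,d_j]$ and at most $eDM_j$ afterwards. By (7), the total is at most

$$Z_j\big(\mathbb 1[j\text{ is unpublished at the exit}]+8B^{-5}\big).$$

Given $v_1,\dots,v_\ell$, exit $j$ follows round $\ell$ with probability at most $q_j(v_\ell)$, and $q_j(v_\ell)Z_j=\Lambda h_j(v_\ell)$. Summing over $j$ and $\ell$, these exits contribute at most $\Lambda$ times the expected delay cost in $I$, plus an error of

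$$\Lambda\cdot nLB\cdot8B^{-5}\le8\Lambda B^{-3}.$$

Since $\Lambda\ge2^B$ and $T\le6B^{12}$, all the additive errors together are at most $\Lambda/B$. This proves Part 1.

*Part 2.* On seeing $v_\ell$, the policy $\pi'$ simulates $\pi$ up to step $t_\ell+D$, using the prices that arise from $v_1,\dots,v_\ell$ with no exit. It publishes the set $N'_\ell$ of items that $\pi$ publishes in the $\ell$-th dip. These items are available in $I$, because an item with $\ell_j>\ell$ is created no earlier than step $t_\ell+\Delta$.

Couple the two processes by fixing $v_1,\dots,v_L$ and the random bits of $\pi$. The price chain reaches the $\ell$-th dip with probability $s_\ell\ge1-nL2^{-B}\ge1-1/B$. It takes exit $j\ge1$ right after that dip with probability $s_\ell\,q_j(v_\ell)$.

If the dip is reached, $\pi$ pays at least $\Lambda p(v_\ell)C^{(\mathrm p)}(N'_\ell)$ for publishing in it, since $C^{(\mathrm p)}$ is monotone and sub-additive.

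Suppose exit $j$ follows, and $\pi'$ holds item $j$ after round $\ell$. Then $\pi$ has not published $j$ in any dip, and every other price up to step $d_j$ is at least $\overline P$. So $\pi$ either pays at least $\alpha\overline P\ge Z_j$ to publish $j$, or holds it throughout $[d_0,d_j]$ and pays $Z_j$.

These payments are distinct, and all are made before step $T$. Therefore

$$C(\pi)\ge\gamma^T\,\mathbb E\sum_\ell s_\ell\Big(\Lambda p(v_\ell)C^{(\mathrm p)}(N'_\ell)+\sum_{j\text{ held by }\pi'\text{ after round }\ell}q_j(v_\ell)Z_j\Big)\ge\Lambda(1-1/B)^2\,C_I(\pi').$$

This proves Part 2. ∎

### A.4 Theorem 2

*Proof.* Let $c=\varepsilon/(512r^2)$. Since $\kappa\ge\frac12\min\{1,\beta/\alpha\}$, we have $\xi\le\delta\varepsilon/(128r)$.

Given an instance of (1), apply Lemma 1 and then Lemma 2. Use a polynomially bounded $B$ that is large enough for Lemma 2 and satisfies

$$(1+\xi)(1+2/B)(1-1/B)^{-2}\le1+2\xi.$$

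Suppose $\mathrm{OPT}\le Y\le(1+\xi)\mathrm{OPT}$, and let $Y'=Y/\big(\Lambda(1-1/B)^2\big)$. Lemma 2 and the bounds $1\le\mathrm{OPT}_I\le8r$ give

$$\mathrm{OPT}_I\le Y'\le(1+2\xi)\mathrm{OPT}_I\le\mathrm{OPT}_I+\delta\varepsilon/8.$$

Lemma 1 then gives

$$A-\delta\,\mathrm{val}\le Y'\le A-\delta\,\mathrm{val}+\delta\varepsilon/4.\tag{8}$$

So $Y$ determines $\mathrm{val}$ to within $\varepsilon/4$, which decides (1). This proves Part 1.

Next, the two lemmas turn any policy $\pi$ into a strategy for the game, with some expected score $w\le\mathrm{val}$. If $\pi$ is $(1+\xi)$-optimal, take $Y=C(\pi)$. Then $A-\delta w\le C_I(\pi')\le Y'$, and (8) gives $w\ge\mathrm{val}-\varepsilon/4$.

Play this strategy independently $O(\varepsilon^{-2})$ times, and accept if the mean score is at least $\theta-\varepsilon/2$. By Hoeffding's inequality:

- If $\mathrm{val}\ge\theta$ and $\pi$ is $(1+\xi)$-optimal, we accept with probability at least $2/3$.
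- If $\mathrm{val}\le\theta-\varepsilon$, we accept with probability at most $1/3$, whatever $\pi$ is.

Under the assumption of Part 2, this is a BPP algorithm for (1). Under the assumption of Part 3, it is an MA protocol in which the prover supplies the circuit. The verifier intersects each output of the circuit with the current queue, so every circuit defines a legal policy. Both classes are contained in PSPACE, and the two claims follow. ∎

### A.5 Theorem 3

*Proof.* We reduce from deciding a quantified Boolean formula in conjunctive normal form [11], with variables $x_1,\dots,x_s$ and $m$ clauses. Let $k=s+2+\lceil\log_2(2s(3s+m))\rceil$.

*Slots.* Each variable gets a block of consecutive *slots*, in quantifier order.

- An existential variable gets $k$ slots labelled $x_i$, followed by $k$ slots labelled $\neg x_i$.
- A universal variable gets one *coin slot* labelled $x_i$, followed by $k$ slots labelled $\neg x_i$.

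Let $S$ be the number of slots, and set

$$\gamma=1-\frac1{2S},\qquad g=\Big\lceil\frac{48\beta}{\eta h}\Big\rceil,\qquad T_0=g(s+m).$$

Then $\gamma^S\ge1/2$ and $g=O(S)$. Slot $\sigma\in\{1,\dots,S\}$ is step $T_0+\sigma$, and it is *cheap* if its price is $1$.

*Delay costs.* Each transaction $H_\tau$ will have a function $\phi_\tau(t)\in[0,\eta h\gamma^{T_0}/16]$, which equals a constant $\phi_\tau(\infty)$ outside the slots. For $\tau\ge T_0$ this function is zero. The delay cost of $H_\tau$ at step $t$ is

$$h+\gamma^{-t}\big(\phi_\tau(t+1)-\phi_\tau(t)\big).$$

It differs from $h$ only for $T_0\le t\le T_0+S$, and then by at most $\eta h/8$.

Suppose $H_\tau$ is published at step $t$. Its discounted delay costs telescope, so apart from overheads it costs

$$\big(\alpha\gamma^{\tau+1}-\phi_\tau(\infty)\big)+\phi_\tau(t)+\alpha\gamma^t(P_t-1).$$

If it is never published, the last two terms are replaced by $\phi_\tau(\infty)$. The first term does not depend on the policy, and its sum over $\tau$ is easy to compute, so we drop it.

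Publishing outside the slots is no better than never publishing. The same holds for an expensive slot, where $\alpha\gamma^t(P_t-1)\ge\alpha\gamma^{T_0}/16\ge\phi_\tau(\infty)$. We may thus assume that only cheap slots are used. We measure the remaining cost $X$ in units of $\beta\gamma^{T_0}$, so the overhead of slot $\sigma$ is $\gamma^\sigma\in[1/2,1]$.

Split the first $T_0$ transactions into groups of size $g$, one for each variable and one for each clause. We specify the total of $\phi$ over a group, in the new units, and divide it evenly among its members.

- For the group of $x_i$, the total is $2-\gamma^\sigma$ at each slot $\sigma$ of block $i$, except that it is $1-\gamma^\sigma$ at the coin slot. It is $3$ at all other times.
- For the group of a clause, the total is $0$ at slots labelled by one of its literals. It is $1$ at all other times.

By the choice of $g$, every $\phi_\tau$ lies in the required range.

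*Cost of a block.* We say a universal variable is true if its coin slot is cheap. Let $V_i=1$ if $x_i$ is universal and true, and let $V_i=2$ otherwise. Call a block *proper* if exactly one of its slots is used, and this slot is the coin slot whenever the block has a cheap coin slot.

The overheads in block $i$ and the group of $x_i$ together cost at least $V_i$. If the block is not proper, they cost at least $V_i+1/2$. Indeed, using no slot costs $3$, using only a later slot after a cheap coin slot costs at least $2$, and each additional used slot adds at least $1/2$. In particular, $X\ge\sum_iV_i$ always holds. Let $V=\mathbb E\sum_iV_i$.

*True formulas.* Follow a winning strategy. In each block, use the first cheap slot labelled by the true literal, if there is one. In that slot, publish the group of the variable and all remaining groups of clauses that contain the literal.

Then $X=\sum_iV_i$ unless one of the at most $2s$ runs of $k$ slots is entirely expensive. In every case $X\le3s+m$. Hence

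$$\mathbb EX\le V+2s\,2^{-k}(3s+m)\le V+2^{-s-2}.$$

*False formulas.* Fix any policy, its random bits, and all prices outside the coin slots. Assign each existential variable according to the label of the first used slot in its block, or set it to false if there is none. Its value depends only on earlier coin slots.

Since the formula is false, some outcome of the coin slots falsifies a clause, and this outcome has probability at least $2^{-s}$. On this outcome, either some block is not proper, or the used slots carry exactly the true literals. In the second case, the group of the falsified clause costs $1$. In both cases $X\ge\sum_iV_i+1/2$, so

$$\mathbb EX\ge V+2^{-s-1}.$$

The exact value of $\mathrm{OPT}$ therefore decides the formula. ∎
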